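# On Linear and Multilinear Interpolation of Saturation Throughputs with Applications to the Distribution-Free Stability of the Slotted-Aloha Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which arrival rates the slotted-Aloha protocol with $J$ queues and fixed attempt probabilities is stable under all jointly stationary and ergodic arrival processes. When the sources may be dependent, we show for every $J$ that the linear sufficient condition of Kompalli and Mazumdar is also necessary, up to its boundary. When the sources are independent, we derive a new closed-form sufficient condition for every $J$, given by the multilinear polynomial that interpolates the saturated operating points. Combined with the linear condition, it is exact up to the boundary in three cases: three queues; two classes of identical queues, of any sizes; and any number of queues of which at most one exceeds its saturation throughput. For other rate vectors we give a necessary condition, which need not match. For equal attempt probabilities and a fixed drift margin, the gap is exponentially small in the number of unsaturated queues.

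## 1 Introduction

In the buffered slotted-Aloha protocol, each non-empty queue transmits with its own fixed probability, and a packet leaves when it is the only one transmitted. With three or more queues, stability depends on the laws of the arrival processes and not only on their rates. These laws are seldom known. It is therefore natural to look for the set of rates at which the protocol is stable *whatever* the laws are. We call it the distribution-free stability region. It is the best stability guarantee that can be given in terms of rates and attempt probabilities alone.

Tsybakov and Mikhailov [1] solved the case $J=2$ in 1979. In 1988, Rao and Ephremides [2] used dominant systems to obtain inner bounds for larger $J$. Anantharam [3] found the union of the stability regions over all attempt probabilities for one correlated arrival law. Szpankowski [4] characterized stability for every $J$ through stationary probabilities that are not known explicitly, and Borst, Jonckheere and Leskelä [5] extended this approach to other coupled queues. Luo and Ephremides [6] ranked the queues by their stability and improved the bounds. Bordenave, McDonald and Proutière [7] showed, for independent Markov-modulated sources, that a mean field approximation becomes exact as $J\to\infty$. Kompalli and Mazumdar [8] derived a sufficient condition that is linear in the rates. See [9] for a later account. These works do not determine how far a condition on the rates alone can go for finite $J\ge3$.

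We address this question for jointly stationary and ergodic arrivals. Here and below, "exact" means up to the case of equality. Both of our conditions interpolate the same data, namely the throughputs obtained when each queue is either absent or saturated.

For sources that may be dependent, the answer is piecewise linear interpolation. Theorem 3.1 shows that the condition of [8] is exact for every $J$. Necessity already holds for arrival vectors that are i.i.d. in time.

For independent sources, Theorem 3.2 shows that multilinear interpolation gives a further sufficient condition. The two conditions together are exact for three queues, for two classes of identical queues, and whenever at most one queue exceeds its saturation throughput. For example, let $\bar p_j=1-p_j$ and number three queues so that $\lambda_j\bar p_j/p_j$ is non-decreasing. The exact condition is then

$$\lambda_1+\lambda_2+\frac{\bar p_3}{p_3}\lambda_3+\lambda_1\min\left\{\frac{\lambda_2}{\bar p_1\bar p_2\bar p_3},\frac{p_2}{\bar p_2}\right\}<\bar p_3. \tag{1}$$

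Sufficiency covers the standard model of independent i.i.d. batch arrivals. Necessity uses independent Markov-modulated Bernoulli sources, and we do not claim it within the smaller i.i.d. class.

The main step is a comparison of two stationary systems. With independent sources, the interference seen by the successful packets of a queue is stochastically smaller than the time-stationary interference when that queue is saturated. Iterating this comparison produces the interpolating polynomial. Sources modulated on many separated time scales make all the iterations tight at once.

Several ingredients are classical. We use the stationary construction of Loynes [10], the correlation inequality of Harris [11], and saturation arguments in the style of [2, 4, 5, 6]. Combining monotonicity with a conservation law is an idea familiar from Crandall and Tartar [12]. That slow modulation should be harmful goes back to Ross [13], and slowly varying interference was used for performance bounds by Bonald et al. [14]. Our extremal random set is a threshold model of the kind studied by Granovetter [15].

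Section 2 proves an interpolation inequality for families of random sets, with no reference to queues. Section 3 applies it to the protocol: the results are stated in Section 3.2, stability is proved in Section 3.3, and instability in Section 3.4. Section 4 concludes.

## 2 An Interpolation Inequality for Families of Random Sets

Let $\mathcal J=\{1,\dots,J\}$, and fix $p\in(0,1)^J$ and $\theta\in[0,\infty)^J$. For $S\subseteq\mathcal J$, put

$$a_j=-\log\bar p_j,\qquad a(S)=\sum_{j\in S}a_j,\qquad c(S)=e^{-a(S)}=\prod_{j\in S}\bar p_j.$$

We write $A+j$ for $A\cup\{j\}$, and call a polynomial *multilinear* if it has degree at most one in each variable.

Fix $A\subseteq\mathcal J$. The *saturation point* of a set $S\supseteq A$ has coordinates $\theta_j=c(S)$ for $j\in S\setminus A$ and $\theta_j=0$ for $j\notin S$. There is exactly one multilinear polynomial

$$M^A(\theta)=\sum_{T\subseteq\mathcal J\setminus A}m_T\prod_{j\in T}\theta_j$$

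that equals $c(S)$ at the saturation point of every $S\supseteq A$. Indeed, its coefficients are determined by the triangular system

$$\sum_{T\subseteq S\setminus A}m_T\,c(S)^{|T|}=c(S),\qquad A\subseteq S\subseteq\mathcal J. \tag{2}$$

Next, let $U_1,\dots,U_J$ be independent and uniform on $(0,1)$. Call $S\supseteq A$ *self-sustaining over $A$* if

$$U_j\,c(S)\le\theta_j\quad\text{for all }j\in S\setminus A.$$

Since $c$ decreases as sets grow, a union of such sets is again self-sustaining. We denote the largest one by $G^A$ and call it the *threshold set*.

**Theorem 2.1** *For each $A\subseteq\mathcal J$, let $B^A$ be a random set with $A\subseteq B^A\subseteq\mathcal J$. Suppose that the following holds.*

**Assumption 2.1** *For every $A$, every $j\notin A$, and every non-negative non-decreasing function $g$ on $[0,\infty)$,*

$$\mathsf E\left[\mathbb I\{j\in B^A\}\,c(B^A)\,g(a(B^A))\right]\le\theta_j\,\mathsf E\,g(a(B^{A+j})). \tag{3}$$

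*Then $\mathsf E\,c(B^A)\ge M^A(\theta)$ for every $A$. Moreover, the threshold sets satisfy Assumption 2.1, and $\mathsf E\,c(G^A)=M^A(\theta)$ if $\theta_j\le c(\mathcal J)$ for all $j\notin A$.* ∎

We first establish two lemmas.

### 2.1 Threshold Sets and Divided Differences

**Lemma 2.1** *For $j\notin A$ and any function $g$,*

$$\mathsf E\left[\mathbb I\{j\in G^A\}\,c(G^A)\,g(a(G^A))\right]=\mathsf E\left[\min\{\theta_j,c(G^{A+j})\}\,g(a(G^{A+j}))\right].$$

*Proof:* The set $G^A+j$ is self-sustaining over $A+j$, so $G^A\subseteq G^{A+j}$. Hence $j\in G^A$ implies $U_jc(G^{A+j})\le\theta_j$. Conversely, this inequality makes $G^{A+j}$ self-sustaining over $A$, and then $G^A=G^{A+j}$. The set $G^{A+j}$ does not depend on $U_j$, so integrating over $U_j$ gives the result. ∎

For an entire function $\chi$ and $b\ge0$, define

$$(T_b\chi)(x)=e^x\,\frac{\chi(x)-\chi(b)}{x-b},$$

extended continuously to $x=b$. Let $\mathcal G$ be the class of entire functions whose Taylor coefficients at zero are non-negative. Its members are non-negative and non-decreasing on $[0,\infty)$. Put $\chi_0(x)=-e^{-x}$.

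**Lemma 2.2** *If $\chi\in\mathcal G\cup\{\chi_0\}$ and $b\ge0$, then $T_b\chi\in\mathcal G$. Also, for $S\supseteq A$,*

$$\chi(a(S))=\chi(a(A))+\sum_{j\notin A}a_j\,\mathbb I\{j\in S\}\,c(S)\,(T_{a(A)}\chi)(a(S)). \tag{4}$$

*Proof:* We have $(x^n-b^n)/(x-b)=\sum_{i<n}x^ib^{n-1-i}$. Thus taking a divided difference preserves $\mathcal G$, and so does multiplication by $e^x$. Furthermore, $T_b\chi_0(x)=e^{-b}(e^x-e^b)/(x-b)$ belongs to $\mathcal G$. Identity (4) follows from $\sum_{j\in S\setminus A}a_j=a(S)-a(A)$. ∎

### 2.2 Proof of Theorem 2.1

*Proof:* By downward induction on $A$, define

$$P_A[\chi]=\chi(a(A))+\sum_{j\notin A}a_j\theta_j\,P_{A+j}[T_{a(A)}\chi]. \tag{5}$$

This is a multilinear polynomial in the variables $\theta_j$, $j\notin A$.

Put $S=B^A$ in (4) and take expectations. By Lemma 2.2, we may apply (3) with $g=T_{a(A)}\chi$. Downward induction then gives

$$\mathsf E\,\chi(a(B^A))\le P_A[\chi],\qquad\chi\in\mathcal G\cup\{\chi_0\}.$$

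In particular, $\mathsf E\,c(B^A)\ge-P_A[\chi_0]$.

It remains to identify this polynomial. Lemma 2.1 shows that the threshold sets satisfy (3). Suppose that, for some $R\supseteq A$,

$$\theta_j\le c(R)\ \text{ for }j\in R\setminus A,\qquad\theta_j=0\ \text{ for }j\notin R. \tag{6}$$

Then $G^{A'}\subseteq R$ whenever $A\subseteq A'\subseteq R$. For such $A'$ and any $j\notin A'$, the minimum in Lemma 2.1 equals $\theta_j$. Every step of the induction that carries a non-zero weight is therefore an equality, and

$$\mathsf E\,c(G^A)=-P_A[\chi_0]\quad\text{under (6)}.$$

At the saturation point of $R$, condition (6) holds and $G^A=R$. So $-P_A[\chi_0]$ equals $c(R)$ there. By uniqueness of the interpolant, $-P_A[\chi_0]=M^A$. Taking $R=\mathcal J$ in (6) proves the last assertion. ∎

### 2.3 The Gap for Equal Probabilities

The threshold sets can remain nearly extremal when some $\theta_j$ exceed $c(\mathcal J)$.

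**Proposition 2.1** *Let $k=|\mathcal J\setminus A|\ge1$, and suppose that $\bar p_j=\bar p$ for all $j\notin A$. Put $c_m=c(A)\bar p^{\,m}$ and $\theta^*=\max_{j\notin A}\theta_j$. Assume that, for some $\delta>0$,*

$$m-\frac1{c_m}\sum_{j\notin A}\theta_j\ge\delta k\quad\text{for every }1\le m\le k\text{ with }c_m<\theta^*. \tag{7}$$

*Then $\mathsf E\,c(G^A)-M^A(\theta)\le k^2e^{-\delta^2k/2}$.*

*Proof:* By Theorem 2.1 we may assume $\theta^*>c_k$. Let $\bar\theta$ be the average of $\theta_j$ over $j\notin A$. Then (7) gives $\bar\theta/c_k\le1-\delta$. Put $\alpha=-\log\bar p$ and $\chi_{n+1}=T_{a(A)+n\alpha}\chi_n$, and let

$$\pi_n=\max\left\{\mathsf P\big(c(G^{A'})<\theta^*\big):A'\supseteq A,\ |A'\setminus A|=n\right\}.$$

Run the induction of Section 2.2 for the threshold sets. At depth $n$, replacing the minimum in Lemma 2.1 by $\theta_j$ changes the expectation by at most $\theta_j\chi_n(a(\mathcal J))\pi_n$. Therefore

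$$\mathsf E\,c(G^A)-M^A(\theta)\le\sum_{n=1}^k\alpha^n\,n!\,e_n\,\chi_n(a(\mathcal J))\,\pi_n,$$

where $e_n$ is the $n$th elementary symmetric polynomial in the $\theta_j$, $j\notin A$.

Write $(k)_n=k(k-1)\cdots(k-n+1)$. Maclaurin's inequality gives $n!\,e_n\le(k)_n\bar\theta^n$. The definition of $T_b$ gives

$$\chi_1(a(\mathcal J))\le\frac1{c_kk\alpha},\qquad \chi_{n+1}(a(\mathcal J))\le\frac{\chi_n(a(\mathcal J))}{c_k(k-n)\alpha}\quad(1\le n<k).$$

So the $n$th summand is at most $(1-\delta)^n\pi_n$. If $n>\delta k/2$, this is at most $e^{-\delta^2k/2}$.

Now let $n\le\delta k/2$. The event defining $\pi_n$ requires that, for some $m$ as in (7), at least $m-n$ indices $j\notin A$ satisfy $U_jc_m\le\theta_j$. The expected number of such indices is at most $m-\delta k$. Hoeffding's inequality and a union bound over $m$ give $\pi_n\le ke^{-\delta^2k/2}$. Summing over $n$ completes the proof. ∎

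## 3 Distribution-Free Stability Analysis of the Slotted-Aloha Protocol

### 3.1 Model

There are $J$ queues with infinite buffers. The attempt variables $Y_j^n$, $n\in\mathbb Z$, are independent Bernoulli variables with means $p_j\in(0,1)$. The queue lengths evolve as

$$Q_j^{n+1}=Q_j^n+\Lambda_j^n-D_j^n,\qquad D_j^n=Y_j^n\,\mathbb I\{Q_j^n>0\}\prod_{i\ne j}\left(1-Y_i^n\,\mathbb I\{Q_i^n>0\}\right). \tag{8}$$

An arrival process $\{\Lambda^n,n\in\mathbb Z\}$ with values in $\mathbb Z_+^J$ is *admissible* if it is stationary, ergodic and independent of the attempts. Its rates are $\lambda_j=\mathsf E\Lambda_j^0$, and we take $0<\lambda_j<1$. It has *independent sources* if, in addition, its $J$ component processes are mutually independent. Examples are independent i.i.d. batch arrivals, and independent Bernoulli sources modulated by finite irreducible aperiodic Markov chains.

The system is *stable* if the laws of $Q^n$, $n\ge0$, are tight for every initial state. It is *unstable* if, from every initial state, some queue tends to infinity almost surely. For an irreducible Markov model, stability is positive recurrence and instability implies transience.

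The recursion (8) is order-preserving in the state and in the arrivals. Indeed, if $Q\le Q'$ and $Q_j=Q'_j$, then a departure from queue $j$ in state $Q'$ implies one in state $Q$.

When the set of busy queues is $S$, the slot is idle with probability $c(S)$, and queue $j$ has a departure with probability

$$r_j(S)=w_j\,c(S)\,\mathbb I\{j\in S\},\qquad w_j=p_j/\bar p_j.$$

From now on, $\theta_j=\lambda_j/w_j$. This is the stability rank of [6], and we number the queues so that

$$\theta_1\le\theta_2\le\dots\le\theta_J.$$

For $0\le k<J$, put $A_k=\{k+1,\dots,J\}$ and $v_k=c(A_k)$. Thus $\theta_j\le v_0$ says that $\lambda_j$ is at most the *saturation throughput* $p_j\prod_{i\ne j}\bar p_i$.

### 3.2 Dominant Systems

For $A\subseteq\mathcal J$, let $\mathcal S(A)$ be the system (8) in which the queues of $A$ are infinite. Start the other queues empty at time $-m$. As $m\to\infty$, the state at time $n$ increases to a limit $Q^{A,n}\in(\mathbb Z_+\cup\{\infty\})^J$. The limit satisfies (8). It is a shift-equivariant function of the inputs, so it is stationary and ergodic.

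Let $B^A$ be the set of busy queues in $Q^{A,0}$, and let

$$\tau(A)=\mathsf E\,c(B^A)$$

be the probability of an idle slot. As $A$ grows, $B^A$ grows and $\tau(A)$ decreases.

For fixed $k$ and $S\supseteq A_k$, define

$$\gamma(S)=v_k-c(S)-\sum_{j\le k}r_j(S).$$

This is the probability that $A_k$ is silent while at least two queues of $S\setminus A_k$ transmit. In particular, it increases with $S$. We will compare $\tau(A_k)$ with three quantities that depend only on $\lambda$ and $p$:

$$L_k=v_k\Big(1-\sum_{j\le k}\frac{\lambda_j}{v_j}\Big),\qquad M_k=M^{A_k}(\theta),\qquad N_k=v_k-\sum_{j\le k}\lambda_j-\mathsf E\,\gamma(G^{A_k}).$$

**Theorem 3.1 (Dependent sources)** *The system is stable for every admissible arrival process with rates $\lambda$ if*

$$\frac{\lambda_J}{p_J}+\sum_{j<J}\frac{\lambda_j}{v_j}<1. \tag{9}$$

*If the left side exceeds one, the system is unstable for some bounded i.i.d. sequence of arrival vectors with rates $\lambda$.* ∎

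Inequality (9) says that $\theta_J<L_{J-1}$. It is the last inequality of [8, Proposition 3.1] for the permutation that orders the queues by rank.

**Theorem 3.2 (Independent sources)** *Let $0\le k<J$.*

*(i) If $\theta_J<\max\{L_k,M_k\}$, the system is stable for every admissible arrival process with independent sources and rates $\lambda$.*

*(ii) If $\theta_{k+1}>N_k$, the system is unstable for some independent finite-state Markov-modulated Bernoulli sources with rates $\lambda$.*

*(iii) Suppose that $\theta_{k+1}=\theta_J$, and that $k\le2$, or $\theta_k\le v_0$, or $\theta_1=\theta_k$. Then the conclusion of (ii) holds whenever $\theta_J>\max\{L_k,M_k\}$. Thus the condition in (i) is exact.* ∎

We now specialize Theorem 3.2.

**Three queues.** Solving (2) gives $M_0=L_0=v_0$, $M_1=L_1=v_1-\lambda_1$, and

$$M_2=v_2-\lambda_1-\lambda_2-\frac{\lambda_1\lambda_2}{v_0},\qquad L_2=v_2-\lambda_1-\lambda_2-\lambda_1w_2. \tag{10}$$

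For $J=2$ we recover the region of [1]. For $J=3$ and $k=2$ we obtain the exact condition (1), with no restriction on the rates.

**Two classes.** Suppose that the first $k$ queues share one pair of parameters $(\lambda_j,p_j)$ and the other $J-k$ share another. Then $\theta_1=\theta_k$ and $\theta_{k+1}=\theta_J$. So (iii) applies for all rates and all class sizes.

**One queue above saturation.** If $\theta_{J-1}\le v_0$, then (iii) applies with $k=J-1$. Here $M_{J-1}\ge L_{J-1}$, by Remark 1 in Section 3.4, and the exact condition is $\lambda_J<w_JM_{J-1}$.

For instance, let $p_j=1/J$, and let the first $J-1$ queues run at half their saturation throughput. By the Glivenko–Cantelli theorem, $|G^{\{J\}}|/J$ converges in probability to the root $x\approx0.232$ of $x=\frac12e^{x-1}$. As $J\to\infty$, the rate that can be guaranteed to queue $J$ is therefore asymptotic to $e^{-x}/J\approx0.793/J$. With dependent sources, (9) gives $\frac12(1+e^{-1})/J\approx0.684/J$.

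### 3.3 Stability of the Queue Length Process

We begin with two standard consequences of the stationary construction.

**Lemma 3.1** *For $j\notin A$, we have $\mathsf E\,r_j(B^A)=\min\{\lambda_j,w_j\tau(A)\}$. If $\theta_j<\tau(A)$, then $Q_j^{A,0}$ is finite almost surely.*

*Proof:* Put $d_j=\mathsf E\,r_j(B^A)$. Clearly $d_j\le w_j\tau(A)$. From an empty start, the mean length of queue $j$ is non-decreasing in time. Hence the mean number of departures in each slot is at most $\lambda_j$, and in the limit $d_j\le\lambda_j$.

The event $\{Q_j^{A,0}=\infty\}$ is shift invariant, so it has probability zero or one. If the queue is infinite, then $d_j=w_j\tau(A)$, which forces $\theta_j\ge\tau(A)$. If it is finite, then $\Lambda_j^0-D_j^0$ is an integrable difference of two identically distributed variables. Truncating both variables and using dominated convergence shows that its mean is zero, so $d_j=\lambda_j$. ∎

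**Lemma 3.2** *If $\theta_J<\tau(A)$ for some $A$, the system is stable.*

*Proof:* Since $\tau(\emptyset)\ge\tau(A)$, Lemma 3.1 shows that $Q^{\emptyset,0}$ is finite. Let $Q^n$ start from a state $q$ at time $0$. Let $F$ be the event that all attempt variables vanish in slots $-m,\dots,-1$. Let $H$ be the event that the arrivals in these slots total at least $q$ in every coordinate.

On $F\cap H$ we have $Q^n\le Q^{\emptyset,n}$ for all $n\ge0$. The event $F$ is independent of the pair $(\mathbb I\{H\},Q^n)$. Hence

$$\mathsf P(|Q^n|>b)\le\mathsf P(H^c)+\frac{\mathsf P(|Q^{\emptyset,0}|>b)}{\mathsf P(F)}.$$

Choosing first $m$ and then $b$ large proves tightness. ∎

The next lemma is the only step of the stability proof that uses independence of the sources.

**Lemma 3.3** *With independent sources, the busy sets $B^A$ satisfy Assumption 2.1.*

*Proof:* Fix $j\notin A$, and put

$$X=a(B^A+j),\qquad X'=a(B^{A+j}).$$

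Then $X\le X'$. On the finite set of values of $a$, the function $g$ is a non-negative combination of indicators of half-lines. So it suffices to prove, for every $x$, that

$$\mathsf E\left[\mathbb I\{j\in B^A,\ X\ge x\}\,e^{-X}\right]\le\theta_j\,\mathsf P(X'\ge x). \tag{11}$$

If $x\le a(A+j)$, this follows from Lemma 3.1. If $e^{-x}\le\theta_j$, it follows from $X\le X'$. We may thus assume that $\theta_j<e^{-x}<c(A+j)$.

*Step 1: two auxiliary queues.* Let $X^n$ be the value of $X$ in slot $n$, and let $E^n$ be the event that no busy queue of $Q^{A,n}$ other than $j$ transmits. Given the past and all arrivals, this event has probability $\rho^n=e^{-X^n}/\bar p_j$. Take additional independent uniform variables $\zeta^n$, and set

$$V^n=\begin{cases}\rho^n\zeta^n&\text{on }E^n,\\ \rho^n+(1-\rho^n)\zeta^n&\text{otherwise.}\end{cases}$$

Given the past, all arrivals and $Y_j^n$, the variable $V^n$ is uniform. The service offered to queue $j$ in slot $n$ is $\sigma^n=Y_j^n\,\mathbb I\{V^n\le\rho^n\}$. Define also

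$$\bar\sigma^n=Y_j^n\,\mathbb I\{V^n\le e^{-x}/\bar p_j\},\qquad\tilde\sigma^n=\min\{\sigma^n,\bar\sigma^n\}.$$

Let $\bar Q$ and $\tilde Q$ be single queues with arrivals $\Lambda_j$ and services $\bar\sigma$ and $\tilde\sigma$, respectively. Both are constructed from an empty start in the remote past, as in Section 3.2.

We have $\tilde Q\ge\bar Q$. We also have $\tilde Q\ge Q_j^A$, because every finite-horizon approximation of $Q^A$ offers queue $j$ at least the service $\sigma^n$. The variables $\bar\sigma^n$ are i.i.d., independent of the arrivals, and have mean $w_je^{-x}>\lambda_j$. The argument of Lemma 3.1 therefore gives

$$\mathsf P(\bar Q^0>0)=\theta_je^x,\qquad\mathsf E\left[\tilde\sigma^0\,\mathbb I\{\tilde Q^0>0\}\right]\le\lambda_j.$$

On $\{X\ge x\}$ we have $\tilde\sigma^0=\sigma^0$. On the disjoint event $\{X'<x\}$ we have $\tilde\sigma^0=\bar\sigma^0$. Restrict the last expectation to these two events and divide by $w_j$. This yields

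$$\theta_j\ge\mathsf E\left[\mathbb I\{j\in B^A,\ X\ge x\}\,e^{-X}\right]+e^{-x}\,\mathsf P(\bar Q^0>0,\ X'<x). \tag{12}$$

*Step 2: a correlation inequality.* Write $Y_{-j}^n$ for the attempts of the queues other than $j$. The triples

$$\left(Y_j^n,\ (1-Y_j^n)Y_{-j}^n,\ Y_j^nV^n\right)$$

are i.i.d. and independent of the arrivals, since each has a fixed conditional law given the past and all arrivals.

In $\mathcal S(A+j)$, no other queue has a departure when $Y_j^n=1$. So $X'$ depends only on the first two components of the triples and on the sources other than $j$. The variable $\bar Q^0$ depends only on the first and third components and on source $j$. Consequently, $X'$ and $\bar Q^0$ are conditionally independent given the sequence $Y_j$.

Changing some $Y_j^n$ from $0$ to $1$ can only add service to $\bar Q$, and can only remove departures from the other queues of $\mathcal S(A+j)$. Thus both $\mathsf P(\bar Q^0>0\mid Y_j)$ and $\mathsf P(X'<x\mid Y_j)$ are non-increasing functions of $Y_j$. Harris's inequality [11] states that two bounded non-increasing functions of independent Bernoulli variables have non-negative covariance. Hence

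$$\mathsf P(\bar Q^0>0,\ X'<x)\ge\theta_je^x\,\mathsf P(X'<x).$$

Substituting this into (12) gives (11). ∎

*Proof of the stability assertions of Theorems 3.1 and 3.2:* For $S\supseteq A_k$,

$$\frac{c(S)}{v_k}+\sum_{j\le k}\frac{r_j(S)}{v_j}\ \ge\prod_{i\in S,\,i\le k}\bar p_i+\sum_{j\in S,\,j\le k}p_j\prod_{i\in S,\,i<j}\bar p_i=1. \tag{13}$$

The final identity is that of [8, Lemma 3.1]. Equality holds throughout when $S$ has the form $\{l,l+1,\dots,J\}$.

Put $S=B^{A_k}$ and take expectations. Lemma 3.1 gives $\tau(A_k)\ge L_k$ for every admissible arrival process. With independent sources, Lemma 3.3 and Theorem 2.1 also give $\tau(A_k)\ge M_k$. Both assertions now follow from Lemma 3.2. ∎

### 3.4 Arrival Processes that Cause Instability

In the following lemma, queues outside $S$ are allowed to have rate zero.

**Lemma 3.4** *Let $A\subset S$, and suppose that $\theta_j>\tau(S)$ for all $j\in S\setminus A$. Then in $\mathcal S(A)$, from any initial state, all queues of $S\setminus A$ tend to infinity almost surely.*

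*Proof:* Let $\hat D_j^n$ be the departure indicator in slot $n$ of the system $\mathcal S(S)$ started empty at time $n-h$. This sequence is stationary and ergodic, and its mean tends to $w_j\tau(S)$ as $h\to\infty$. Fix $h$ so large that

$$Z_j^n=\sum_{t=0}^{n-1}(\Lambda_j^t-\hat D_j^t)\longrightarrow\infty\quad\text{almost surely, for all }j\in S\setminus A.$$

Choose $b$ so that, with probability greater than $1/2$, all these sums stay above $-b$. Choose $m$ so that, with probability greater than $1/2$, each queue of $S\setminus A$ receives at least $b+h$ packets in slots $-h-m,\dots,-h-1$. The intersection of these two events has positive probability. It is independent of the event that all attempt variables vanish in those $m$ slots.

Suppose that all three events occur, and start $\mathcal S(A)$ in any state at time $-h-m$. All queues of $S$ are busy in slots $-h,\dots,0$, and $Q_j^0\ge b$ for $j\in S\setminus A$. As long as they remain busy, monotonicity gives $D_j^n\le\hat D_j^n$ for $n\ge0$. By induction, $Q_j^n\ge b+Z_j^n>0$ for all $n\ge0$, so these queues diverge. By ergodicity, a time shift of this event almost surely occurs after time zero. ∎

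Applying Lemma 3.4 with $A=\emptyset$ and $S=A_k$, and then Lemma 3.1, gives the following alternative for each $k$:

$$\text{the system is unstable, or }\ \theta_{k+1}\le\tau(A_k)\ \text{ and }\ \mathsf E\,r_j(B^{A_k})=\lambda_j\ \text{ for all }j\le k. \tag{14}$$

*Proof of the instability assertion of Theorem 3.1:* In each slot, let a common batch occur with probability $1/m$. It brings $\lfloor m\lambda_j\rfloor$ or $\lceil m\lambda_j\rceil$ packets to queue $j$, with mean $m\lambda_j$. There are no other arrivals. Consider $\mathcal S(\{J\})$ started empty, and let $C$ denote constants that do not depend on $m$.

Fix $i<j<J$, and put $W=Q_i/w_i-Q_j/w_j$. A batch changes $W$ by $m(\theta_i-\theta_j)\le0$ plus a bounded centered rounding error. So the increment of $W$ in a slot is at most a bounded variable $\Delta$ with conditional mean

$$c(B)\left(\mathbb I\{Q_j>0\}-\mathbb I\{Q_i>0\}\right),$$

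where $B$ is the current busy set.

Now $(W+\Delta)_+^2\le W_+^2+2W_+\Delta+\Delta^2$, and $W>0$ implies $Q_i>0$. The drift of $W_+^2$ is therefore at most

$$C-\frac{2v_0}{w_i}\,Q_i\,\mathbb I\{Q_j=0\}.$$

Summing over time shows that the time average of $\mathsf P(Q_i>\sqrt m,\ Q_j=0)$ is at most $C/\sqrt m$.

Between successive batches, queue $i$ has at most $\sqrt m$ departures from states with $Q_i\le\sqrt m$. When it is busy, its departure probability is at least $w_iv_0$. So the time average of $\mathsf P(0<Q_i\le\sqrt m)$ is also at most $C/\sqrt m$. Together, these bounds give

$$\mathsf P\big(i\in B^{\{J\}},\ j\notin B^{\{J\}}\big)\le C/\sqrt m.$$

Thus, with probability tending to one as $m\to\infty$, the set $B^{\{J\}}$ gives equality in (13) for $k=J-1$. The second alternative in (14) would imply $\theta_J\le\tau(\{J\})=L_{J-1}+o(1)$. If $\theta_J>L_{J-1}$, this fails for large $m$, and the system is unstable. ∎

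*Proof of Theorem 3.2 (ii):* For $k=0$ we have $N_0=v_0=\tau(\mathcal J)$, and (14) gives the claim. Let $k\ge1$ and $A=A_k$, and give the queues of $A$ Bernoulli arrivals. We construct the other sources so that the busy set contains a threshold set with high probability.

*Step 1: the sources.* Let $u_1<\dots<u_s$ be the distinct values of $c(S)$ over $S\supsetneq A$. Fix $\delta>0$ with $(1+\delta)p_j<1$ for all $j$. For $j\le k$, put $q_{j,0}=1$ and

$$q_{j,l}=\min\left\{1,\ \frac{\theta_j}{(1+\delta)\min\{u_l,c(A+j)\}}\right\},\qquad1\le l\le s.$$

Source $j$ has stationary on-off switches $\xi_{j,1},\dots,\xi_{j,s}$, and all switches are independent. The switch $\xi_{j,l}$ is on with probability $q_{j,l}/q_{j,l-1}$. In each slot it is resampled from this law with probability $\epsilon_l>0$, and otherwise it keeps its value.

When all its switches are on, source $j$ emits a packet with probability

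$$\lambda_j/q_{j,s}=\max\{\lambda_j,(1+\delta)p_jv_k\}<1.$$

Otherwise it emits nothing. These are independent Markov-modulated Bernoulli sources with rates $\lambda_j$, and they are jointly ergodic.

*Step 2: the time scales.* Call a set $S\supsetneq A$ with $c(S)=u_l$ *active* if the first $l$ switches of every $j\in S\setminus A$ are on. If these switches are frozen in the on position, each such source has rate

$$\lambda_j/q_{j,l}\ge(1+\delta)w_jc(S)>w_j\tau(S).$$

We choose $\epsilon_s\ge\epsilon_{s-1}\ge\dots\ge\epsilon_1$, in this order. Suppose that $\epsilon_{l+1},\dots,\epsilon_s$ have been chosen. For each $S$ with $c(S)=u_l$, apply Lemma 3.4 with the switches frozen as above and with no arrivals outside $S$. It gives a number $h_l$ such that, $h_l$ slots after an empty start of $\mathcal S(A)$, all of $S$ is busy with probability at least $1-\delta$. The same $h_l$ can be used for all these sets. Take $\epsilon_l\le\delta/(ksh_l)$.

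In the stationary system, the probability that some switch of level at most $l$ was resampled in the last $h_l$ slots is at most $\delta$. If none was and $S$ is active, the sources of $S\setminus A$ have the frozen law during those slots. Additional arrivals and a non-empty initial state only enlarge the busy set. Hence

$$\mathsf P(S\text{ is active and }S\not\subseteq B^A)\le2\delta.$$

*Step 3: conclusion.* For each $j$, the indicators that its first $l$ switches are on, $1\le l\le s$, have the same joint law as the indicators $\mathbb I\{U_j\le q_{j,l}\}$. So the union of $A$ and all active sets has the law of the threshold set for the parameters $\theta/(1+\delta)$. This law converges to that of $G^A$ as $\delta\to0$. Since $\gamma$ is increasing,

$$\mathsf E\,\gamma(B^A)\ge\mathsf E\,\gamma(G^A)-o(1).$$

The second alternative in (14) would now give

$$\theta_{k+1}\le\tau(A)=v_k-\sum_{j\le k}\lambda_j-\mathsf E\,\gamma(B^A)\le N_k+o(1).$$

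This fails for small $\delta$, so the system is unstable. ∎

*Proof of Theorem 3.2 (iii):* If $\theta_1>v_0$, apply (ii) with $k=0$. We may therefore assume $\theta_1\le v_0$. By (ii), it suffices to show that $N_k\le\max\{L_k,M_k\}$.

For $k\le1$ we have $\gamma=0$, and so $N_k=L_k$. For $k=2$, the threshold set contains both of the first two queues with probability $(\theta_1/v_0)\min\{1,\theta_2/v_0\}$, and $\gamma(\mathcal J)=w_1w_2v_0$. By (10),

$$N_2=v_2-\lambda_1-\lambda_2-\lambda_1\min\{w_2,\lambda_2/v_0\}=\max\{L_2,M_2\}.$$

In the remaining cases $\theta_k\le v_0$. Lemma 2.1 with $g=1$ then gives $\mathsf E\,r_j(G^{A_k})=\lambda_j$ for $j\le k$. By Theorem 2.1, $N_k=\mathsf E\,c(G^{A_k})=M_k$. ∎

**Remarks:**

1. If $\theta_k\le v_0$, taking $S=G^{A_k}$ in (13) shows that $M_k\ge L_k$. The inequality is strict when $k\ge2$ and $\theta_k<v_0$, because $G^{A_k}$ then equals $A_k+1$ with positive probability. So for every $J\ge3$, independence of the sources strictly enlarges the distribution-free region.

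2. For all rates, Lemma 2.1 gives $\mathsf E\,r_j(G^{A_k})\le\lambda_j$, and hence $N_k\le\mathsf E\,c(G^{A_k})$. Under the hypotheses of Proposition 2.1 with $A=A_k$, we obtain
$$N_k-M_k\le k^2e^{-\delta^2k/2}.$$
For $k=J-1$, this bounds the gap between parts (i) and (ii) of Theorem 3.2. Condition (7) asks that the first $k$ queues together drain, with a margin, at every level of contention that overloads queue $k$.

## 4 Conclusion

We have compared stability guarantees for slotted-Aloha that use only the arrival rates and attempt probabilities. For jointly stationary and ergodic sources with arbitrary dependence, the linear condition (9) is the best possible for every number of queues. For independent sources, multilinear interpolation of the saturation points gives a further guarantee. Together the two are the best possible for three queues, for two classes of identical queues, and when at most one queue exceeds its saturation throughput.

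We have not determined the whole distribution-free region for independent sources when $J\ge4$. A queue of intermediate rank can carry a backlog from one level of contention to another, and the threshold sets do not record where that backlog is served. Closing the resulting gap is a natural next problem. So is finding the exact region when the independent sources are also required to be i.i.d. in time.
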